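# Exact Levels for the Dueling Bootstrap under Cross-Sectional Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dueling estimator of Komiyama, Abe, Nakagawa and McAlinn, which bounds the number of true null hypotheses by twice a bootstrap count. Its analysis, like that of the jackknife+, turns a nominal error $\delta$ into a guaranteed error $2\delta$. We ask whether any level is actually lost under Gaussian or $t$ noise. For one-sided hypotheses, none is. More generally, under unimodal elliptical noise in any dimension, a region attains bootstrap probability $1-\delta$ with probability at most $\delta$, unless the true parameter is the midpoint of two of its points. We prove a finite-sample version with unknown covariance, and an asymptotic version for the residual bootstrap with non-Gaussian errors. Neither restricts the number of series. It follows that percentile bounds for counts and ranks hold at their nominal level once they are doubled. The two-sided duel behaves differently: at every level, some Gaussian correlation makes it exceed its nominal error.

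## 1 Introduction

Many conclusions drawn from a large collection of estimates are counts or ranks. In asset pricing, one asks how many portfolios fail to beat a benchmark, where a percentile of the true alphas lies, or how one fund ranks among its rivals. The simplest answer recomputes the quantity on bootstrap samples and reports a percentile. This answer can be badly wrong. If $N$ independent portfolios all have zero alpha, almost every bootstrap sample shows about $N/2$ positive alphas.

Komiyama et al. (2021) observed that a factor of one half is essentially the worst case. They let the noise in the data and the noise in a bootstrap sample fight a "duel", which is decided by a majority of the null coordinates. The proof of their Lemma 3 shows that twice the upper $\delta$-quantile of the bootstrap count falls below the number of nulls with probability at most $2\delta$, under any dependence.

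This statement contains two factors of two. The example above shows that the factor in the count is needed. The factor in the level arises because majority duels can be cyclic: a group of mass $2\delta$ may beat everyone else and split its internal duels evenly. Gaussian duels can also be cyclic. Do their cycles cost anything? We answer this question as follows.

- For unimodal elliptical noise, the one-sided duel has error at most $\delta$. The same bound holds for the bootstrap probability of any region that does not have the truth as a midpoint (Section 3).
- We give a resampling method that keeps this level in finite samples, with unknown covariance and arbitrarily many portfolios. It yields bounds for counts, percentiles and ranks (Section 4).
- The residual bootstrap attains the same level asymptotically under a fourth-moment condition, uniformly in the number of portfolios and their dependence (Section 5).
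- The conclusion fails if only the marginals are specified. It also fails for two-sided duels under Gaussian noise (Section 6).

### 1.1 Related work on duels and bootstrap probabilities

The bound $2\delta$ comes from counting wins in a tournament (Landau, 1953). The same count gives the guarantee of the jackknife+ (Barber et al., 2021). Averages of $p$-values lose the same factor under arbitrary dependence (Rüschendorf, 1982; Vovk and Wang, 2020). To our knowledge, $2\delta$ was the best available bound for the duel, even for Gaussian noise.

The frequentist meaning of a bootstrap probability is the "problem of regions" (Efron and Tibshirani, 1998). Multiscale corrections give approximate $p$-values for it (Terada and Shimodaira, 2017). False regions can receive high probability (Balch et al., 2019). Martin (2024) shows that complements of convex sets do so in the Gaussian model, and asks which regions are affected. If the truth lies outside the convex hull of the region, a separating hyperplane gives validity. That argument says nothing about counts, whose regions typically have convex hull $\mathbb R^N$. We replace the convex hull by the set of midpoints.

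Percentile intervals for ranks are known to fail (Hall and Miller, 2009; Neuhof and Benjamini, 2026). Valid alternatives use other constructions (Mogstad et al., 2024; Chandra and Xie, 2025), as do permutation bounds for the number of nulls (Meinshausen and Bühlmann, 2005). Our guarantees concern the percentile bounds themselves.

Our proofs use two established tools besides spherical isoperimetry. The comparison of shifted kernels on a half-space is familiar from randomized smoothing (Cohen et al., 2019). The use of random rotations to remove an unknown covariance underlies the tests of Läuter (1996) and Langsrud (2005).

## 2 Cross-sectional duels

We start from the model of Komiyama et al. (2021). We observe $\hat\alpha=\alpha+u\in\mathbb R^N$, where $u\sim\mathcal U$. A bootstrap draw is $\alpha^*=\hat\alpha-u^*$, where $u^*$ is an independent copy of $u$. We write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation given the data.

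Let $M(x)=|\{i:x_i\le0\}|$, so that $N_0=M(\alpha)$ is the number of one-sided nulls. Let $Q_\delta$ be the smallest integer $m$ with $\mathbb P_*[M(\alpha^*)\le m]\ge1-\delta$. The dueling bound for $N_0$ is $2Q_\delta$.

We call a Borel function $f:\mathbb R^N\to[0,1]$ a **duel at $\alpha$** if
$$f(\alpha+d)+f(\alpha-d)\le1\quad\text{for all }d\in\mathbb R^N.$$
We call it a **radial duel at $\alpha$** if $f(\alpha+\lambda d)+f(\alpha-\lambda'd)\le1$ for all $d$ and all $\lambda,\lambda'>0$. Its **score** is
$$s=1-\mathbb E_*[f(\alpha^*)].$$
The indicator of a region $G$ is a duel exactly when $\alpha\notin(G+G)/2$. It is a radial duel exactly when $\alpha$ lies on no segment with both endpoints in $G$.

Every null coordinate stays nonpositive in at least one of two opposite directions. Hence
$$M(\alpha+\lambda d)+M(\alpha-\lambda'd)\ge N_0. \tag{1}$$
The indicator of $G=\{M<N_0/2\}$ is therefore a radial duel, and the dueling bound fails exactly when its score is at most $\delta$.

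We say that a score $s$ is **valid** if it has the following two properties:
$$\mathbb P[s\le\delta]\le\delta\quad\text{for all }0<\delta<1/2, \tag{2}$$
$$\mathbb P[J<k]\le\frac{k}{V+1}\quad\text{if }J\mid s\sim\mathrm{Bin}(V,s)\text{ and }1\le k\le\frac{V+1}2. \tag{3}$$
For an indicator, $J$ is the number of draws, out of $V$, that fall outside $G$. Tournament counting gives $2\delta$ in (2) and $(2k-1)/(V+1)$ in (3). It thus reaches the nominal level only for the single most extreme draw.

## 3 Duels under elliptical noise

- **Assumption 3.1 (unimodal elliptical noise):** $u=Lx$, where $L$ is any $N\times n$ matrix and $x\in\mathbb R^n$ has a density that is a nonincreasing function of $\|x\|$.

This covers all centered Gaussian and multivariate $t$ laws, including singular ones.

The tournament argument bounds the *average* score within a set of strong players. We instead compare one strong player with the mirror image of another. This shows that the set of strong players lies far from its own reflection, and isoperimetry then limits its mass. Write $\mathrm{TV}$ for total variation distance.

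**Lemma 1** (Two-point criterion). *Let $\mathcal X$ be $\mathbb R^n$ or its unit sphere. Let $x\in\mathcal X$ be an orthogonally invariant random vector whose first coordinate has a continuous distribution function $H$. Let $(K_x)$ be probability measures on $\mathcal X$ such that $K_{-x}$ is the image of $K_x$ under $y\mapsto-y$, and*
$$\mathrm{TV}(K_x,K_{x'})\le2H(\|x-x'\|/2)-1\quad\text{for all }x,x'\in\mathcal X. \tag{4}$$
*If $g:\mathcal X\to[0,1]$ is measurable and $g(y)+g(-y)\le1$ for all $y$, then $s(x)=1-\int g\,dK_x$ is valid.*

Proofs are collected in the appendix.

**Theorem 2** (Midpoint theorem). *Under Assumption 3.1, the score of every duel at $\alpha$ is valid. In particular, for every Borel set $G$ with $\alpha\notin(G+G)/2$ and every $\delta\in(0,1/2)$,*
$$\mathbb P\big[\,\mathbb P_*[\alpha^*\in G]\ge1-\delta\,\big]\le\delta .$$
*Consequently, $\mathbb P[2Q_\delta<N_0]\le\delta$.*

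Theorem 2 requires no smoothness, convexity or connectedness of $G$. Equality holds for an open half-space with $\alpha$ on its boundary, provided the noise is nondegenerate in the normal direction. For the dueling bound, it holds when $\alpha=0$ and all noise coordinates are equal and nondegenerate. Thus the worst case is a duel with no cycles at all.

## 4 Our proposed method: $t$-Duel

Exact draws from $\mathcal U$ are unavailable when the covariance is unknown. We therefore return to the factor regression
$$r_i=X\beta_i+\epsilon_i\in\mathbb R^T,\qquad i=1,\dots,N.$$
The first component $a_i$ of $\beta_i$ is the alpha of portfolio $i$, and now $N_0=M(a)$. We condition on $X$ and write $E=(\epsilon_1,\dots,\epsilon_N)\in\mathbb R^{T\times N}$.

- **Assumption 4.1 (design):** $X$ is $T\times p$ with rank $p$, and $\nu=T-p\ge1$.
- **Assumption 4.2 (rotation invariance in time):** $OE$ has the same law as $E$ for every orthogonal $T\times T$ matrix $O$.

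Assumption 4.2 holds when the rows of $E$ are i.i.d. $\mathcal N(0,\Sigma)$, for any $\Sigma$. The factors need not be centered, and $N$ may exceed $T$.

> **Algorithm 1** ($t$-Duel)
>
> **Input:** returns, $X$, and integers $V,k$ with $1\le k\le(V+1)/2$.
>
> 1. Compute the OLS alphas $\hat a_i$, the residual vectors $\hat\epsilon_i$, and $c_X=\sqrt{((X^\top X)^{-1})_{11}}$.
> 2. For $v=1,\dots,V$, independently draw $\xi\sim\mathcal N(0,I_T)$ and $\chi>0$ with $\chi^2\sim\chi^2_\nu$. Using the same pair for all portfolios, set
> $$a_i^{(v)}=\hat a_i-c_X\,\hat\epsilon_i^\top\xi/\chi .$$
> 3. For a statistic $h$, return $h^{[k]}$, the $k$-th largest of $h(a^{(1)}),\dots,h(a^{(V)})$.

Each coordinate of a draw is the estimate minus its standard error times a $t_\nu$ variable. In particular, $p_i=\mathbb P_*[a_i^{(1)}\le0]$ is the usual one-sided $t$-test $p$-value. The simulated noise is not exchangeable with the true noise. When $N>T$, it lies in a subspace that typically does not even contain the true noise. The level is nevertheless preserved.

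**Theorem 3** (Main theorem). *Under Assumptions 4.1 and 4.2, for every $N$ and every radial duel $f$ at $a$, the score $1-\mathbb E_*[f(a^{(1)})]$ is valid.*

For the applications, write $x_{(1)}\le\dots\le x_{(N)}$ for the ordered coordinates of $x$. Let $\mathrm{rk}_i(x)=1+|\{l\ne i:x_l\ge x_i\}|$.

**Corollary 4** (Counts, percentiles and ranks). *Let Assumptions 4.1 and 4.2 hold, and let $\delta=k/(V+1)$. Each of the following holds with probability at least $1-\delta$.*

*(a) $N_0\le2M^{[k]}$.*

*(b) For a fixed $j\le(N+1)/2$, the true order statistic $a_{(2j-1)}$ is at least the $k$-th smallest of $a^{(1)}_{(j)},\dots,a^{(V)}_{(j)}$.*

*(c) For a fixed $i$, $\mathrm{rk}_i(a)\le2\,\mathrm{rk}_i^{[k]}-1$.*

*In addition:*

*(d) Any fixed convex combination of the null $p$-values satisfies (2).*

*(e) Let $q>\delta$, $\hat N_0=\min\{N,\max\{1,2M^{[k]}\}\}$ and $\ell_N=\sum_{j\le N}1/j$. The step-up method with critical values $(q-\delta)j/(\hat N_0\ell_N)$ has false discovery rate at most $q$.*

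The multiplier 2 in (a) cannot be reduced. With independent Gaussian errors and $a=0$, each $M(a^{(v)})$ is $\mathrm{Bin}(N,1/2)$. For fixed $V$, any smaller multiplier then fails with probability tending to one as $N\to\infty$. The same example, with no noise in portfolio $i$, applies to (c).

Part (d) removes the factor of two for averages of arbitrarily correlated one-sided $t$-tests. Part (e) inserts (a) into the method of Benjamini and Yekutieli (2001), by the usual two-stage argument (see Blanchard and Roquain, 2009).

## 5 Residual bootstrap with non-Gaussian errors

We next consider the resampling scheme that Komiyama et al. (2021) take from Fama and French (2010). Sample $T$ time steps with replacement, using the same steps for every portfolio. Let $\hat e_i^*$ and $\hat\sigma_i^*$ be the mean and standard deviation of the resampled residuals. Let $\hat\sigma_i$ be the standard deviation of the original residuals. Set
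$$\hat\alpha_i=\sqrt T\,\hat a_i/\hat\sigma_i,\qquad u_i^*=\sqrt T\,\hat e_i^*/\hat\sigma_i^*,\qquad\alpha^*=\hat\alpha-u^*,$$
and define $Q_\delta$ as before. A standard deviation equal to zero is replaced by any positive number.

- **Assumption 5.1 (centered factors):** $X$ has fixed rank $p$. Its first column consists of ones, and its other $p-1$ columns sum to zero.
- **Assumption 5.2 (bounded kurtosis):** The rows of $E$ are i.i.d. with mean zero and variances $\sigma_i^2>0$. For a fixed constant $B$, $\mathbb E[\epsilon_{i,t}^4]\le B\sigma_i^4$ for all $i$.

**Theorem 5** (Dimension-free validity). *Let $N$, $X$, $a$ and the error law vary arbitrarily with $T$, subject to Assumptions 5.1 and 5.2. For all $\eta>0$ and $\delta\in(0,1/2)$,*
$$\limsup_{T\to\infty}\mathbb P[(2+\eta)Q_\delta<N_0]\le\delta .$$

Theorem 5 allows $N$ to grow at any rate. Its proof only needs the bootstrap to reproduce the Gaussian limit on subsets of portfolios of fixed size.

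## 6 Application and counterexamples

### 6.1 Ranking a leading portfolio

Let $\mathcal U=\mathcal N(0,I_N)$, let all rivals of portfolio 1 have alpha zero, and let $N\to\infty$. The coordinates $\alpha^*_l$, $l\ne1$, have limiting empirical law $\mathcal N(0,2)$. With $\bar\Phi$ the standard normal tail, the doubled percentile bound on the rank of portfolio 1, divided by $N$, tends to
$$2\bar\Phi\left(\frac{\hat\alpha_1-\bar\Phi^{-1}(\delta)}{\sqrt2}\right).$$
Suppose that $\hat\alpha_1=5$. At 95% confidence, Theorem 2 places the portfolio in the top 1.8%. The tournament bound requires $\delta=0.025$ and gives the top 3.2%. Bonferroni-corrected pairwise comparisons eliminate only a vanishing fraction of the rivals.

### 6.2 Where the nominal level fails

We work in the model of Section 2.

**Theorem 6** (Role of the assumptions). *Fix $\delta\in(0,1/2)$.*

*(a) Let $G=\alpha+C$ for an open cone $C$, and let $s$ be the score of its indicator. The supremum of $\mathbb P[s\le\delta]$ over nondegenerate centered Gaussian laws is at most $\delta$ if $C\cap(-C)=\emptyset$. Otherwise it equals one.*

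*(b) For $N=3$, $\alpha=0$ and any continuous marginals, there is a joint law $\mathcal U$ with $\mathbb P[2Q_\delta<N_0]=2\delta$.*

Part (a) shows that, for cones with apex at the truth, the midpoint condition is necessary as well as sufficient. Part (b) shows that $2\delta$ is sharp when only $t$ marginals are assumed.

For two-sided hypotheses, Komiyama et al. (2021) use the count $M_{\rm two}=|\{i:|\hat\alpha_i|\le|u_i^*|\}|$. Their tournament argument treats the two counts identically. Under Gaussian noise, however, they differ.

**Theorem 7** (Two-sided duels). *For every $\delta\in(0,1)$, there are $N$ and a positive definite correlation matrix $\Sigma$ such that, with $\alpha=0$ and $\mathcal U=\mathcal N(0,\Sigma)$,*
$$\mathbb P\big[\,\mathbb P_*[M_{\rm two}\ge N/2]\le\delta\,\big]>\delta .$$

The example has two common factors and independent idiosyncratic noise.

## 7 Conclusion

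Cyclic duels cost no confidence level under unimodal elliptical noise, as long as the duel is decided by the difference of the two noise vectors. This gives finite-sample guarantees for doubled percentile bounds with unknown covariance, and dimension-free asymptotic guarantees for the residual bootstrap. Two-sided duels are not decided by that difference, and they can exceed their nominal error.

**Limitations:** The bounds concern a count, percentile or rank chosen in advance, and are not simultaneous. We do not claim that they are always tighter than permutation bounds. Theorem 7 shows that the worst Gaussian error of the two-sided duel exceeds $\delta$, but does not determine it. We do not know whether Theorem 2 extends to all symmetric log-concave laws.

## A Proofs

We write $\sigma$ for the uniform probability measure on a sphere. We use the Lévy–Schmidt isoperimetric inequality (see Figiel et al., 1977): if a nonempty closed subset of a sphere in $\mathbb R^n$, $n\ge2$, has the same measure as a cap of angular radius $\gamma$, then its closed angular $\beta$-neighborhood has at least the measure of a cap of radius $\gamma+\beta$.

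### Proof of Lemma 1

Replace $g(y)$ by $(1+g(y)-g(-y))/2$. This function is at least $g$, so the replacement lowers $s$ and can only raise the probabilities in (2) and (3). We may thus assume that $g(y)+g(-y)=1$, which gives $s(-x)=1-s(x)$. By (4), $s$ is continuous and
$$1-s(x)-s(x')=s(-x')-s(x)\le2H(\|x+x'\|/2)-1. \tag{5}$$

Let $S=\{s\le\delta\}$, and let $z>0$ be the smallest solution of $H(z)=1-\delta$. By (5),
$$\|x+x'\|\ge2z\quad\text{for all }x,x'\in S. \tag{6}$$
Let $S_\rho$ be the part of $S$ on the sphere of radius $\rho$. We claim that, on this sphere,
$$\sigma(S_\rho)\le\sigma\{x_1\ge z\}. \tag{7}$$
If $\rho<z$, then (6) with $x'=x$ shows that $S_\rho$ is empty. If $\rho\ge z$ and $n=1$, then $S_\rho$ contains at most one of $\pm\rho$, and (7) follows.

In the remaining case, write $z=\rho\sin\beta$ with $0<\beta\le\pi/2$. By (6), the angular distance between $S_\rho$ and $-S_\rho$ is at least $2\beta$. The cap in (7) has radius $\pi/2-\beta$. If (7) fails, then $S_\rho$ has the measure of a cap of radius $\gamma>\pi/2-\beta$. Choose $\beta'\in(0,\beta)$ with $\gamma+\beta'>\pi/2$. The $\beta'$-neighborhoods of $S_\rho$ and $-S_\rho$ are disjoint, yet isoperimetry gives each of them measure above $1/2$. This contradiction proves (7). Averaging over the radius gives $\mathbb P[x\in S]\le\mathbb P[x_1\ge z]=\delta$, which is (2).

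For (3), let $b(t)=\mathbb P[\mathrm{Bin}(V,t)<k]$ and $\bar b(t)=(b(t)+b(1-t))/2$. The derivative of $b$ is a negative multiple of $t^{k-1}(1-t)^{V-k}$. Since $V-k\ge k-1$, the function $\bar b$ is nonincreasing on $[0,1/2]$.

The law of $s$ is symmetric about $1/2$. By (2), $\min\{s,1-s\}$ therefore stochastically dominates the uniform law on $[0,1/2]$. Hence
$$\mathbb E[b(s)]=\mathbb E[\bar b(\min\{s,1-s\})]\le2\int_0^{1/2}\bar b(t)\,dt=\int_0^1b(t)\,dt=\frac k{V+1}.\qquad\square$$

### Proof of Theorem 2

Let $\psi(\|x\|)$ be the density in Assumption 3.1. Let $K_x$ have density $y\mapsto\psi(\|y-x\|)$, and put $g(y)=f(\alpha+Ly)$. Then $g(y)+g(-y)\le1$. Since $\alpha^*=\alpha+L(x-x^*)$, the score is $1-\int g\,dK_x$.

Fix $x\ne x'$ and put $z=\|x-x'\|/2$. Because $\psi$ is nonincreasing, $\mathrm{TV}(K_x,K_{x'})$ is attained on the half-space of points closer to $x$ than to $x'$. The two measures give this half-space masses $H(z)$ and $1-H(z)$. Thus (4) holds with equality, and Lemma 1 applies. The last assertion follows from (1). $\square$

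### Proof of Theorem 3

**Reduction to a sphere.** Let $w=X(X^\top X)^{-1}e_1$. Then $\|w\|=c_X$ and $\hat a-a=E^\top w$. Let the columns of $Q\in\mathbb R^{T\times\nu}$ be an orthonormal basis of the residual space, so that $\hat\epsilon_i=QQ^\top\epsilon_i$. The matrix $W=(w/c_X,Q)$ has orthonormal columns. Put $Z=W^\top E$.

For an orthogonal matrix $O$ of order $\nu+1$, the matrix $WOW^\top+I-WW^\top$ is orthogonal. Assumption 4.2 therefore shows that $OZ$ has the same law as $Z$. Moreover,
$$a^{(1)}-a=\frac{c_X}{\chi}\,Z^\top y,\qquad y=(\chi,-Q^\top\xi)\in\mathbb R^{\nu+1}. \tag{8}$$

The density of $y$ is proportional to $y_1^{\nu-1}e^{-\|y\|^2/2}\mathbf 1[y_1>0]$. For a unit vector $\theta$, let $K_\theta$ be the law on the unit sphere with density proportional to
$$\langle\theta,\omega\rangle^{\nu-1}\,\mathbf 1[\langle\theta,\omega\rangle>0].$$
Then $y/\|y\|$ has law $K_{e_1}$.

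Define
$$g_Z(\omega)=\sup_{\lambda>0}f(a+\lambda Z^\top\omega),\qquad s_Z(\theta)=1-\int g_Z\,dK_\theta .$$
The supremum is universally measurable, since its strict superlevel sets are projections of Borel sets. Because $f$ is a radial duel, $g_Z(\omega)+g_Z(-\omega)\le1$. By (8), the score is at least $s_Z(e_1)$.

We also have $s_{OZ}(e_1)=s_Z(O^\top e_1)$. Take $O$ Haar distributed and independent of $Z$. It follows that $s_Z(e_1)$ has the same law as $s_Z(\theta)$, where $\theta$ is uniform on the sphere and independent of $Z$. It now suffices to verify (4) and apply Lemma 1 conditionally on $Z$.

**The two-point bound.** For $\theta\ne\theta'$, put $z=\|\theta-\theta'\|/2$ and $d=(\theta-\theta')/(2z)$. Then $\langle\theta,d\rangle=z$ and $\langle\theta',d\rangle=-z$. The density of $K_\theta$ is nondecreasing in $\langle\theta,\omega\rangle$. Hence the total variation distance is attained on $A=\{\omega:\langle\omega,d\rangle>0\}$.

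The measure $K_\theta$ is the law of the direction of $\chi\theta$ plus a standard Gaussian vector in $\theta^\perp$. With $\zeta\sim\mathcal N(0,1)$ independent of $\chi$, this gives
$$K_\theta(A)=\mathbb P\big[z\chi-\sqrt{1-z^2}\,\zeta>0\big]=\mathbb P\left[\frac{\zeta}{\sqrt{\zeta^2+\chi^2}}<z\right]=H(z).$$
The last equality holds because the ratio is distributed as one coordinate of a uniform unit vector in $\mathbb R^{\nu+1}$. Likewise, $K_{\theta'}(A)=1-H(z)$. Thus (4) holds with equality. $\square$

### Proof of Corollary 4

Consider the regions
$$\{M<N_0/2\},\qquad\{x:x_{(j)}>a_{(2j-1)}\},\qquad\{x:2\,\mathrm{rk}_i(x)-1<\mathrm{rk}_i(a)\}.$$
Their indicators are radial duels at $a$. For the first, this is (1). For the second, apply (1) to the coordinates $x_l-a_{(2j-1)}$: at least $2j-1$ of them are nonpositive at $a$, and at most $j-1$ are nonpositive in the region. For the third, apply (1) to the differences $x_i-x_l$, $l\ne i$.

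Each of (a)–(c) fails exactly when fewer than $k$ draws lie outside the corresponding region. They therefore follow from (3).

For (d), let $w_i$ be the weights on the nulls. The function $\sum_iw_i\mathbf 1[x_i>0]$ is a radial duel, and its score is $\sum_iw_ip_i$.

For (e), assume $N_0\ge1$ and put $c=(q-\delta)/(N_0\ell_N)$. On the event $\hat N_0\ge N_0$, every rejected hypothesis has $p_i\le cR$, where $R$ is the number of rejections. The false discovery proportion is then at most
$$\sum_{i:a_i\le0}\frac{\mathbf 1[p_i\le cN]}{\lceil p_i/c\rceil}.$$
Each summand is a nonincreasing function of a null $t$-test $p$-value, so its expectation is at most $c\ell_N$. The sum contributes at most $q-\delta$, and the event $\hat N_0<N_0$ contributes at most $\delta$. $\square$

### Proof of Theorem 5

Assume $N_0\ge1$ and rescale so that every $\sigma_i=1$. Put $u_i=\sqrt T(\hat a_i-a_i)/\hat\sigma_i$ and $D_i=\mathbf 1[u_i\le u_i^*]$. Let $\bar D$ be the average of $D_i$ over the nulls. For a null we have $\hat\alpha_i\le u_i$, so $M(\alpha^*)\ge N_0\bar D$. With $\tau=1/2-1/(2+\eta)$, the event in the theorem implies
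$$\bar s:=\mathbb P_*[\bar D\ge1/2-\tau]\le\delta .$$

**Fixed dimension.** Fix an odd integer $m$. For an $m$-tuple $I$ of indices, with repetitions allowed, let $s_I=\mathbb P_*[\sum_{i\in I}D_i>m/2]$. We claim that
$$\limsup_{T\to\infty}\ \max_I\ \mathbb P[s_I\le\delta']\le\delta'\qquad(0<\delta'<1/2). \tag{9}$$
Take any sequence of tuples. By compactness, it suffices to treat subsequences along which the $m\times m$ error correlation matrices converge to some $\Gamma$.

By Assumption 5.1, $\hat a_i-a_i$ is the time average of $\epsilon_i$. The residual vector differs from the centered error vector by a vector with sum zero and expected squared norm $p-1$. Replacing the residuals by the centered errors therefore changes each of $\hat\sigma_i$, $\hat\sigma_i^*$ and $\sqrt T\hat e_i^*$ by a term with second moment $O(1/T)$.

On $I$, the centered errors have empirical covariance converging to $\Gamma$ in probability, and their empirical fourth moments are bounded in probability. Chebyshev's inequality gives $\hat\sigma_i,\hat\sigma_i^*\to1$ in probability. Lyapunov's theorem gives $u_I\Rightarrow\mathcal N(0,\Gamma)$. Applied conditionally, it shows that the conditional law of $u_I^*$ converges to $\mathcal N(0,\Gamma)$ in probability.

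For fixed $x$, the boundary of $\{x':M(x-x')>m/2\}$ lies in the hyperplanes $x'_l=x_l$. These are null sets for $\mathcal N(0,\Gamma)$, which has unit variances. By the continuous mapping theorem, $s_I$ converges in law to the score of $\{M<m/2\}$ with $\alpha=0$ and $\mathcal U=\mathcal N(0,\Gamma)$. Theorem 2 and the portmanteau theorem give (9).

**Sampling the portfolios.** Now draw the $m$ entries of $I$ independently and uniformly from the nulls. Let
$$\Delta_I=\mathbb P_*\Big[\bar D<1/2-\tau,\ \sum_{i\in I}D_i>m/2\Big].$$
Then $s_I\le\bar s+\Delta_I$. Hoeffding's inequality for the choice of $I$ gives $\mathbb E[\Delta_I]\le\gamma^2$, where $\gamma=e^{-m\tau^2}$. By Markov's inequality,
$$\mathbb P[\bar s\le\delta]\le\mathbb P[s_I\le\delta+\gamma]+\gamma .$$
For large $m$, (9) bounds the limit superior by $\delta+2\gamma$. Letting $m\to\infty$ completes the proof. $\square$

### Proof of Theorem 6

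(a) The first case is Theorem 2. Otherwise, choose $d\ne0$ in $C\cap(-C)$ and take the covariance $dd^\top+\varepsilon I$. As $\varepsilon\to0$, the vector $u-u^*$ converges in law to an almost surely nonzero multiple of $d$, which lies in the open set $C$. Hence $\mathbb E[s]=\mathbb P[u-u^*\notin C]\to0$, and so $\mathbb P[s\le\delta]\to1$.

(b) Quantile transformations preserve the duel, so it suffices to construct uniform marginals. With probability $1-2\delta$, let all three coordinates equal a common uniform variable on $[0,1-2\delta]$. With probability $2\delta$, draw independent uniform digits $\omega_l\in\{0,1,2\}$ and set
$$u_j=1-2\delta+2\delta\sum_{l\ge1}3^{-l}\big((\omega_l+j)\bmod3\big),\qquad j=1,2,3.$$
Each coordinate is uniform on $[0,1]$. A vector of the second type beats a vector of the first type in all coordinates.

Between two vectors of the second type, the first differing digit almost surely decides all three comparisons. If $\omega_l^*-\omega_l\equiv1\pmod3$ at that digit, then $u^*$ wins exactly two coordinates. Otherwise it wins exactly one. Given $u$, these cases are equally likely. The score is therefore $\delta$ for the second type and at least $2\delta$ for the first, so $\mathbb P[s\le\delta]=2\delta$. $\square$

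### Proof of Theorem 7

**The model.** Fix an integer $m\ge3$ with $m>\log(1/\delta)$. Let $\rho(\cos\varphi,\sin\varphi)$ be a standard Gaussian vector in the plane, and put $z=e^{-\rho^2/2}$. Then $z$ and $\varphi$ are independent and uniform. For $\lambda>0$ and $|\varepsilon|<1$, set
$$u_i=\lambda\rho\cos(\vartheta_i-\varphi)+\zeta_i .$$
Here the $\zeta_i$ are independent standard normal variables. The loading angles $\vartheta_i$ are i.i.d. with density $(1+\varepsilon\cos2m\vartheta)/(2\pi)$, and they are shared by $u$ and $u^*$. Given the angles, $u$ is a nondegenerate Gaussian vector with equal variances. Rescaling to unit variances does not affect the duel. Primes denote the factor variables of $u^*$.

For independent standard normal $\zeta,\zeta'$, the variables $\zeta-\zeta'$ and $\zeta+\zeta'$ are independent. Hence
$$\Psi(b,b'):=\mathbb E\big[\operatorname{sign}(|b+\zeta|-|b'+\zeta'|)\big]=\operatorname{erf}\Big(\frac{b-b'}2\Big)\operatorname{erf}\Big(\frac{b+b'}2\Big).$$
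Given the two factors, the mean of $\operatorname{sign}(|u_i|-|u_i^*|)$ is
$$D_0+\varepsilon D_1=\frac1{2\pi}\int_0^{2\pi}\Psi\big(\lambda\rho\cos(\vartheta-\varphi),\lambda\rho'\cos(\vartheta-\varphi')\big)(1+\varepsilon\cos2m\vartheta)\,d\vartheta .$$
This function is smooth and changes sign when the players are exchanged. Its derivative is strictly negative in $z$ and strictly positive in $z'$, because $\partial_b\Psi$ has the sign of $b$. The reflection $\vartheta\mapsto\varphi+\varphi'-\vartheta$ shows that $D_0=0$ when $z=z'$.

Define the limiting score
$$s_\varepsilon(z,\varphi)=\mathbb P[D_0+\varepsilon D_1<0\mid z,\varphi].$$
It is nondecreasing in $z$. We show that $\mathbb P[s_\varepsilon<\delta]>\delta$ for suitable $\lambda$ and $\varepsilon$.

**Expansion in $\varepsilon$.** Fix $\lambda$. For $z$ near $\delta$ and small $\varepsilon$, the implicit function theorem shows that $D_0+\varepsilon D_1<0$ exactly when $z'<R_\varepsilon(z,\varphi,\varphi')$. The function $R_\varepsilon$ is smooth, and uniformly in the angles,
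$$R_\varepsilon=z+\varepsilon\kappa(z,\varphi,\varphi')+O(\varepsilon^2),\qquad\kappa=-\frac{D_1}{\partial_{z'}D_0}\bigg|_{z'=z}.$$
Exchanging the players shows that $R_\varepsilon(\cdot,\varphi',\varphi)$ is the inverse of $R_\varepsilon(\cdot,\varphi,\varphi')$. In particular, $\kappa$ is antisymmetric in the angles.

Let $\bar\kappa(z,\varphi)$ be the average of $\kappa$ over $\varphi'$, and put
$$\kappa^\circ(z,\varphi,\varphi')=\kappa(z,\varphi,\varphi')-\bar\kappa(z,\varphi)+\bar\kappa(z,\varphi').$$
This function has mean zero in each angle separately. We write $\langle\cdot\rangle$ for the average over both angles.

Near $z=\delta$, the score $s_\varepsilon$ is the average of $R_\varepsilon$ over $\varphi'$. It therefore equals $\delta$ at a unique point
$$z_\varepsilon(\varphi)=\delta-\varepsilon\bar\kappa(\delta,\varphi)+O(\varepsilon^2),$$
and $\mathbb P[s_\varepsilon<\delta]=\langle z_\varepsilon\rangle$. Define
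$$r(\varphi,\varphi')=R_\varepsilon(z_\varepsilon(\varphi),\varphi,\varphi')-z_\varepsilon(\varphi')=\varepsilon\kappa^\circ(\delta,\varphi,\varphi')+O(\varepsilon^2).$$
Then $\langle r\rangle=\delta-\mathbb P[s_\varepsilon<\delta]$. By the inverse relation and the mean value theorem,
$$\begin{aligned}
r(\varphi',\varphi)&=R_\varepsilon(z_\varepsilon(\varphi'),\varphi',\varphi)-R_\varepsilon\big(z_\varepsilon(\varphi')+r(\varphi,\varphi'),\varphi',\varphi\big)\\
&=-r(\varphi,\varphi')\big(1-\varepsilon\,\partial_z\kappa(\delta,\varphi,\varphi')+O(\varepsilon^2)\big).
\end{aligned}$$
Add $r(\varphi,\varphi')$ to both sides and average. Since $\langle\kappa^\circ\partial_z\kappa\rangle=\langle\kappa^\circ\partial_z\kappa^\circ\rangle$, we obtain
$$\delta-\mathbb P[s_\varepsilon<\delta]=\frac{\varepsilon^2}4\,\partial_z\big\langle(\kappa^\circ)^2\big\rangle\Big|_{z=\delta}+O(\varepsilon^3). \tag{10}$$

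**The sign for small $\lambda$.** The quadratic term of $\Psi$ is $(b^2-b'^2)/\pi$. Thus $\partial_{z'}D_0=\lambda^2/(\pi z')+O(\lambda^4)$.

Write the term of degree $2m$ of $\Psi$ as $\sum_jc_jb^jb'^{\,2m-j}$. Terms of lower degree integrate to zero against $\cos2m\vartheta$. At $z'=z$, this gives
$$D_1=(\lambda\rho/2)^{2m}\sum_{j=0}^{2m}c_j\cos\big(j\varphi+(2m-j)\varphi'\big)+O(\lambda^{2m+2}).$$
Passing from $\kappa$ to $\kappa^\circ$ removes exactly the terms $j=0$ and $j=2m$ from the leading order. Hence, as $\lambda\to0$,
$$\lambda^{2-2m}\kappa^\circ\to-\frac{\pi}{2^m}\,z\log^m(1/z)\sum_{j=1}^{2m-1}c_j\cos\big(j\varphi+(2m-j)\varphi'\big). \tag{11}$$
Because $\Psi$ is entire, the convergence is uniform near $z=\delta$ and also holds for the $z$-derivatives.

The sum in (11) is not identically zero. If it were, orthogonality of the cosines and antisymmetry would make the term of degree $2m$ a multiple of $b^{2m}-b'^{\,2m}$. Put $x=(b-b')/2$ and $y=(b+b')/2$, and divide the coefficient of $x^3y^{2m-3}$ by that of $xy^{2m-1}$. For $b^{2m}-b'^{\,2m}$ and for $\operatorname{erf}(x)\operatorname{erf}(y)$, the ratios are respectively
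$$\frac{(m-1)(2m-1)}3\qquad\text{and}\qquad\frac{(m-1)(2m-1)}{3(2m-3)}.$$
They differ because $m\ge3$.

The positive function $z\log^m(1/z)$ has a negative derivative at $\delta$, since $m>\log(1/\delta)$. By (11), the derivative in (10) is negative for small $\lambda$. Fix such a $\lambda$, and then fix $\varepsilon>0$ small enough that $\mathbb P[s_\varepsilon<\delta]>\delta$.

**Finite $N$.** Given both factors, the signs of $|u_i|-|u_i^*|$ are i.i.d., and their mean $D_0+\varepsilon D_1$ is almost surely nonzero. By the law of large numbers,
$$\mathbf 1[M_{\rm two}\ge N/2]\to\mathbf 1[D_0+\varepsilon D_1<0]\quad\text{in }L^1.$$
Integrating out the variables of $u^*$ gives $\mathbb P_*[M_{\rm two}\ge N/2]\to s_\varepsilon$ in $L^1$. For large $N$, this bootstrap probability is therefore below $\delta$ with probability greater than $\delta$, on average over the loading angles. Some realization of the angles gives the required $\Sigma$. $\square$
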